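# Dimension-Free Active Learning in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast a multilayer perceptron (MLP) with bounded weights can be learned from $N$ noisy outputs when the input dimension is arbitrary. The error is measured under a known distribution on the unit ball. For logistic networks with fixed hidden layers, of any depth, and training inputs of norm at most $R\ge1$, the worst-case minimax squared error has order $1/N+1/(R\sqrt N)$. Passive learning thus has rate $N^{-1/2}$, while freely chosen inputs give rate $N^{-1}$. No condition on the Fisher information is needed. The gain depends on the activation: for three-layer networks with bounded biases and at least three hidden units, the best rate with free inputs is $N^{-1/2}$ for ReLU and $N^{-2/3}$ for softsign and ELU. The results concern the number of data, not computation time.

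## 1 INTRODUCTION

A learner who chooses its training inputs need not draw them from the environment in which it will be tested. Fukumizu (1996) studied how to use this freedom in MLP. His method optimizes the training distribution by an information-matrix criterion, and removes redundant hidden units so that the criterion is defined. This leaves open how large the gain can be, and whether it holds uniformly near networks with redundant units.

We answer both questions for networks with bounded weights and many inputs. A three-layer logistic network with $L$ inputs and $H$ hidden units has about $HL$ parameters. Suppose that test inputs lie in the unit ball, each hidden unit has input weights of norm at most $B$, and the output weights have absolute sum at most one. We show that suitable training inputs give an error of order $HB^2/N$, up to logarithms, whatever $L$ is. The best passive bound that holds for all $L$ has order $N^{-1/2}$.

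The improvement extends to every depth. It requires inputs outside the unit ball, and we find how far outside they must lie. It also requires smoothness, and we find the exact exponent for activations with a jump in some derivative. Our training inputs are all chosen before any output is seen, while our lower bounds cover all sequential methods.

## 2 MINIMAX ERROR OF ACTIVE LEARNING

### 2.1 A DIMENSION-FREE CRITERION

At an input $x\in\mathbf R^L$ the system returns
$$y=f(x)+Z,\qquad Z\sim N(0,\sigma^2),$$
with independent noise at each trial. We take $\sigma=1$; the upper bounds hold for all $\sigma\le1$. The environmental probability $Q$ is known and is supported on the Euclidean unit ball.

A *learner of radius* $R\in[1,\infty]$ chooses $N\ge2$ inputs of norm at most $R$ and returns a function $\hat f$. It may use randomization and earlier outputs. Passive learning, which samples from $Q$, has radius 1. For a given class of networks, put
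$$\mathcal E(N,R)=\sup_{L,\,Q}\ \inf_{\text{learner}}\ \sup_f\ \mathrm E\int(\hat f-f)^2\,dQ. \tag{1}$$

Our main class has $K\ge1$ hidden layers of given widths, the first width being $H$. With $s(t)=1/(1+e^{-t})$, it is defined by
$$h^1_j=s(u_j\cdot x+\zeta^1_j),\qquad h^k_i=s\Big(\sum_jw^k_{ij}h^{k-1}_j+\zeta^k_i\Big),\qquad f=\eta+\sum_jw_jh^K_j. \tag{2}$$
The hidden biases are arbitrary. For given $B,V\ge1$, the weights satisfy
$$\|u_j\|\le B,\qquad \sum_j|w^k_{ij}|\le V,\qquad |\eta|+\sum_j|w_j|\le1. \tag{3}$$
Let $D$ be the number of parameters other than the $u_j$, and put
$$\kappa=V^{K-1},\qquad \lambda=\log(ND\kappa B).$$
None of these numbers depends on $L$. A three-layer network has $K=1$, $D=2H+1$ and $\kappa=1$. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 REVIEW OF KNOWN RESULTS

In a regular model, the error of the maximum likelihood estimator is asymptotically $\sigma^2\mathrm{Tr}[IJ^{-1}]/N$. Here $I$ and $J$ are the information matrices under the environment and the training distribution. Criteria of this kind come from optimal design (Fedorov, 1972) and were applied to neural networks by MacKay (1992), Cohn (1994) and Fukumizu (1996). Chaudhuri et al. (2015) give finite-sample guarantees under regularity conditions. These results improve the coefficient of $1/N$ in a fixed model. For classical smoothness classes, active learning does not improve the minimax rate (Castro et al., 2005).

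Passive bounds that do not involve $L$ have order $N^{-1/2}$ (Bartlett & Mendelson, 2002; Golowich et al., 2018). With noise, this order is unavoidable even for linear models (Srebro et al., 2010).

Algorithms that query a network are known for one hidden ReLU layer (Chen et al., 2021) and for sums of ridge functions with separated directions (Liu, 2025). They are computationally efficient, but their numbers of queries grow polynomially with $L$. The label bound of Gajjar et al. (2024) for a single unit is nearly linear in $L$. Fornasier et al. (2012) reduce the dependence on $L$ under compressibility and nondegeneracy assumptions. We know of no earlier bound of order $1/N$, up to logarithms, for the quantity (1).

## 3 THE RATE OF ACTIVE LEARNING IN MLP

### 3.1 A PROBLEM ON THE INPUT WEIGHTS

For a linear system $f(x)=u\cdot x$, training with white noise is a classical remedy for high dimension. If $x^{(\nu)}\sim N(0,I_L)$, then $\hat u=N^{-1}\sum_\nu y^{(\nu)}x^{(\nu)}$ has mean squared error at most $(2B^2+1)/N$ in every fixed unit direction.

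This argument does not carry over to MLP. White noise may rarely produce the patterns of hidden activity that occur under $Q$. We also cannot pass from one distribution to the other by estimating the parameters, since they need not be identifiable. The following theorem shows that the rate of the linear case is nevertheless attainable.

**Theorem 1** *For the networks (2), (3), all $N\ge2$ and all $R\in[1,\infty]$,*
$$\mathcal E(N,R)\le C\lambda^8\left(\frac{D+H\kappa^2B^2}{N}+\frac{\kappa B}{R}\sqrt{\frac HN}\right). \tag{4}$$
*The bound is attained by a learner whose inputs do not depend on the outputs. For $R=\infty$, the learner uses $Q$ only through at most $N$ unlabeled samples.*

For $R=\infty$, the $HL$ input weights are thus charged as only $H\kappa^2B^2$ parameters. We prove the theorem in Section 4.

### 3.2 THREE PROPERTIES OF THE UPPER LAYERS

Write $f(x)=g(Ux)$, where $U$ has rows $u_j$ and $g$ ranges over a class $\mathcal G$ of functions on $\mathbf R^H$. Let $\mathcal Z=[-3B,3B]^H$. The proof uses only the following properties, with parameters $0<\Delta\le1/\kappa$, $d\ge1$ and $a\ge0$.

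**(A1)** On $\mathcal Z$, each $g\in\mathcal G$ satisfies $|g|\le1$ and $|g(z)-g(z')|\le\sum_j\pi_j|z_j-z'_j|$ for some $\pi_j\ge0$ with $\sum_j\pi_j\le\kappa$.

**(A2)** A finite subset $\mathcal G_0\subset\mathcal G$ with $\log|\mathcal G_0|\le C_0D\lambda$ approximates every member of $\mathcal G$ within $1/N$, uniformly on $\mathcal Z$.

**(A3)** Let $g\in\mathcal G$, $\|z\|_\infty\le2B$, $\|v\|_\infty\le\Delta$ and $G(t)=g(z+tv)$. Then some polynomial $p$ of degree at most $d$ satisfies $|G-p|\le a$ and $|G'-p'|\le a$ almost everywhere on $[-1,1]$.

**Lemma 1** *The networks (2), (3) have these properties with an absolute constant $C_0$, $\Delta=1/(4\kappa)$, $d=\lceil\log_2N\rceil$ and $a=1/N$.*

*Proof.* For (A1), let $\pi_j$ be the sum, over all paths from the $j$th first-layer unit to the output, of the products of the absolute weights. Then use $|s'|\le1$ and (3).

For (A2), put $\varepsilon=1/(3D\kappa N)$. On $\mathcal Z$, the input of each hidden unit before its bias is added is at most $M=\max(3B,\kappa)$ in absolute value. Truncate each hidden bias to absolute value at most $M+\log(1/\varepsilon)$. Then round all $D$ parameters toward zero to multiples of $\varepsilon/D$. This preserves (3) and changes each unit's output, for given inputs to that unit, by at most $2\varepsilon$. Hence $g$ changes by at most $(2K\kappa+1)\varepsilon\le1/N$. Each rounded parameter takes at most $e^{C\lambda}$ values.

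For (A3), observe that $|s(t)|\le1$ when $|\mathrm{Im}\,t|\le\pi/2$. In this strip we also have $|s'(t)|=|s(t)s(-t)|\le1$, and therefore $|\mathrm{Im}\,s(t)|\le|\mathrm{Im}\,t|$. If $\|\mathrm{Im}\,z\|_\infty\le1/\kappa$, induction shows that the inputs of layer $k$ have imaginary parts at most $V^{k-1}/\kappa\le1$ in absolute value. So $G$ is holomorphic and bounded by 1 on $|t|\le4$, and its $i$th Taylor coefficient is at most $4^{-i}$ in absolute value. For the Taylor polynomial of degree $d$, both errors in (A3) are at most $\sum_{i>d}i4^{-i}\le2^{-d}$. ∎

## 4 ACTIVE LEARNING WITH AMPLIFIED SKETCHES

### 4.1 THE ALGORITHM

We approximate an input $x$ by random sketches $x_0,x_1,\dots,x_T$, which lie in subspaces of doubling dimension, and learn each term of
$$f(x_T)=f(x_0)+\sum_{k=1}^T\{f(x_k)-f(x_{k-1})\}. \tag{5}$$
The $k$th term has about $2^k$ times as many parameters as the initial one. On the other hand, the step from $x_{k-1}$ to $x_k$ moves the hidden units very little. We can therefore stretch it by $2^{k/2}$ in training, which gains a factor $2^k$ in squared error. The two factors cancel.

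Gaussian sketches of this type appear in randomized approximation (Mathé, 1991), and random projections in learning (Arriaga & Vempala, 2006). The telescoping sum is that of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The new step is to stretch the increments and to transfer the fitted values back.

Fix $\ell\in\{1,2,\dots,\infty\}$. Let $\Pi$ be the orthogonal projection onto $\ell$ leading eigenvectors of $\int xx^{\top}dQ$, with $\Pi=I_L$ if $\ell\ge L$. Fix a positive integer $m$, and put
$$T=\lceil\log_2N\rceil,\qquad m_k=2^km,\qquad \alpha_k=2^{k/2}\qquad(0\le k\le T).$$
For independent $\xi_1,\xi_2,\dots\sim N(0,\Pi)$, define
$$x_k=\frac1{m_k}\sum_{i\le m_k}(\xi_i\cdot x)\,\xi_i,\qquad c_k(x)=\frac1{m_k}(\xi_i\cdot x)_{i\le m_k}.$$
Then $Ux_k=A_kc_k(x)$, where $A_k=(u_j\cdot\xi_i)$ is an $H\times m_k$ matrix. We pad $c_{k-1}$ with zeros, so that also $Ux_{k-1}=A_kc_{k-1}(x)$.

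Let $[\,\cdot\,]_b$ denote coordinatewise truncation to $[-b,b]$. For $g\in\mathcal G$ and an $H\times m_k$ matrix $A$, define
$$F^0_{g,A}(x,t)=g\big([Ac_0(x)]_{2B}\big),$$
$$F^k_{g,A}(x,t)=g\Big([Ac_{k-1}(x)]_{2B}+t\,\big[\alpha_kA\{c_k(x)-c_{k-1}(x)\}\big]_\Delta\Big)\quad(k\ge1). \tag{6}$$
The truncations make (A3) applicable to every fitted function, although the fitted matrix depends on the sketch.

Let $\mathcal F_k$ be the finite set of these functions for which $g\in\mathcal G_0$ and the entries of $A$ are multiples of $e^{-3\lambda}$ in $[-e^{3\lambda},e^{3\lambda}]$. Let $\mu$ be the arcsine probability on $[-1,1]$.

**Active Learning with Amplified Sketches**

1. Draw $\xi_1,\dots,\xi_{m_T}$.

2. For each $k=0,\dots,T$, draw $\lfloor N/(T+1)\rfloor$ independent pairs $(x,t)\sim Q\otimes\mu$.

3. For each pair, observe the output $y$ at $X=x_0$ if $k=0$, and at
$$X=x_{k-1}+t\alpha_k(x_k-x_{k-1})$$
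if $k\ge1$. If $\|X\|>R$, use the input 0 instead.

4. For each $k$, let $\hat F^k\in\mathcal F_k$ minimize $\sum\{y-F(x,t)\}^2$ over the data of level $k$.

5. Return
$$\hat f(x)=\Big[\hat F^0(x,0)+\sum_{k=1}^T\big\{\hat F^k(x,1/\alpha_k)-\hat F^k(x,0)\big\}\Big]_1 .$$

### 4.2 THREE LEMMAS

These estimates are standard in kind. We include the proofs to fix the forms that we need.

**Lemma 2** *There is an absolute constant $C_1\ge1$ with the following property. If $m\ge\lambda$, $\|x\|\le1$ and $\|u\|\le B$, then for each $k$, each of the inequalities*
$$|u\cdot(x_k-\Pi x)|\le C_1B\sqrt{\lambda/m_k},\qquad \|x_k-\Pi x\|\le C_1\sqrt{(\ell+\lambda)/m_k} \tag{7}$$
*fails with probability at most $e^{-5\lambda}$.*

*Proof.* The variables $(u\cdot\xi_i)(x\cdot\xi_i)$ are independent, with mean $u\cdot\Pi x$ and subexponential norm at most $CB$. Since $m_k\ge\lambda\ge1$, the first claim follows from Bernstein's inequality (Vershynin, 2018, Section 2.8).

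For the second, we may assume $\Pi x\ne0$ and $\ell<\infty$. Write $\xi_i=\gamma_ie+\xi'_i$, where $e=\Pi x/\|\Pi x\|$ and $\xi_i'\perp e$. Then
$$x_k-\Pi x=\|\Pi x\|\Big\{\Big(\frac1{m_k}\sum_i\gamma_i^2-1\Big)e+\frac1{m_k}\sum_i\gamma_i\xi'_i\Big\}.$$
Except with probability $e^{-6\lambda}$, the coefficient of $e$ is at most $C\sqrt{\lambda/m_k}$ in absolute value, and then $\sum\gamma_i^2\le Cm_k$. Given the $\gamma_i$, the squared norm of the last term is $m_k^{-2}\sum\gamma_i^2$ times a $\chi^2$ variable with at most $\ell$ degrees of freedom. That variable is at most $C(\ell+\lambda)$, except with probability $e^{-6\lambda}$. ∎

**Lemma 3** *Let $y_i=F(W_i)+Z_i$, $1\le i\le n$, where the $W_i$ are i.i.d., $|F|\le1$, and the independent Gaussian noise has variance at most 1. Let $\hat F$ be a least squares estimator in a finite set $\mathcal F$ of functions bounded by 1. Then, in the $L^2$ norm of the law of $W_i$,*
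$$\mathrm E\|\hat F-F\|^2\le4\min_{G\in\mathcal F}\|G-F\|^2+\frac{16\log|\mathcal F|}n .$$

*Proof.* For $G\in\mathcal F$ put $b=G-F$ and $S(G)=\sum_i\{b(W_i)^2-2Z_ib(W_i)\}$. Then $\hat F$ minimizes $S$. Integrating over the noise and using $b^2\le4$, we get
$$\mathrm E\,e^{-S(G)/4}\le\big(\mathrm E\,e^{-b(W_1)^2/8}\big)^n\le e^{-n\|b\|^2/16}.$$
Summing over $G$ gives $\mathrm E\exp\{n\|\hat F-F\|^2/16-S(\hat F)/4\}\le|\mathcal F|$. Now apply Jensen's inequality and $\mathrm ES(\hat F)\le n\min_G\|G-F\|^2$. ∎

**Lemma 4** *Let $\psi$ be the difference of two functions $G$ of the form in (A3). For $0\le\tau\le2^{-1/2}$,*
$$|\psi(\tau)-\psi(0)|\le8\tau d^{3/2}\big(\|\psi\|_{L^2(\mu)}+a\big).$$

*Proof.* Some polynomial $p$ of degree at most $d$ satisfies $|\psi-p|\le2a$ and $|\psi'-p'|\le2a$ almost everywhere. Expansion in Chebyshev polynomials gives $\max_{[-1,1]}|p|\le\sqrt{2d+1}\,\|p\|_{L^2(\mu)}$. Bernstein's inequality for polynomials states that $|p'(t)|\le d(1-t^2)^{-1/2}\max_{[-1,1]}|p|$. Hence, almost everywhere on $[0,\tau]$,
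$$|\psi'|\le3d^{3/2}\big(\|\psi\|_{L^2(\mu)}+2a\big)+2a.$$
Since $\psi$ is Lipschitz by (A1), we may integrate this bound. ∎

### 4.3 THE ERROR OF THE ALGORITHM

**Proposition 1** *Assume (A1)–(A3), $D\ge2H+1$ and $\|u_j\|\le B$ for all $j$. If*
$$m\ge\frac{9C_1^2B^2\lambda}{\Delta^2},\qquad R\ge1+4C_1\sqrt{\frac{\ell+\lambda}m}, \tag{8}$$
*then, with $C$ depending only on $C_0$,*
$$\mathrm E\int(\hat f-f)^2dQ\le C\left(d^3\lambda^4\,\frac{D+Hm}N+d^3a^2+\frac{\kappa^2B^2}\ell\right). \tag{9}$$

*Proof.* The left side is at most 4, so we may assume $m\le N$. Fix the true $g$ and $U$, and put $F^k=F^k_{g,A_k}$. For a random function $b(x)$, write $\|b\|_*=(\mathrm E\int b^2dQ)^{1/2}$.

*Step 1: the truncations are rarely active.* Call $x$ *good* if (7) holds for all $k\le T$ and all rows $u_j$. For a good $x$, (8) gives
$$\|U(x_k-\Pi x)\|_\infty\le\frac{\Delta}{3\alpha_k},\qquad \|Ux_k\|_\infty\le2B,\qquad \alpha_k\|U(x_k-x_{k-1})\|_\infty\le\Delta. \tag{10}$$
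The input $X$ made from $x$ at any level satisfies
$$\|X\|\le1+(2+\sqrt2)\,C_1\sqrt{(\ell+\lambda)/m}\le R.$$
So $X$ is actually used, and by (6) and (10) we have $f(X)=F^k(x,t)$.

By Lemma 2, each fixed $x$ in the unit ball fails to be good with probability at most
$$q_0=(T+1)(H+1)e^{-5\lambda}\le N^{-4}.$$
The sampled points are independent of the sketch, so all of them are good except with probability $N^{-3}$. We may therefore replace every output by $F^k(x,t)+Z$, with the same noise. This changes the expected error by at most $4N^{-3}$. We work with these outputs from now on.

*Step 2: the error at one level.* Given the sketch, Lemma 3 applies at each level, and
$$\log|\mathcal F_k|\le C\lambda(D+Hm_k).$$

We next bound the approximation term. Since $m_k\le2N^2$, the expected sum of the squared entries of $A_k$ is at most $2HN^2B^2\le e^{2\lambda}$. Hence all entries lie in $[-e^{3\lambda},e^{3\lambda}]$, except with probability $e^{-4\lambda}$. In that case, round them toward zero to the grid. By (A1), this changes $F^k(x,t)$ by at most
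$$\kappa e^{-3\lambda}\big\{(1+\alpha_k)\|c_{k-1}(x)\|_1+\alpha_k\|c_k(x)\|_1\big\},$$
where $c_{-1}=0$. We have $\mathrm E\|c_k(x)\|_1^2\le1$ and $\alpha_k\le\sqrt{2N}$, so the root mean square of this change is at most $1/N$. Replacing $g$ by a member of $\mathcal G_0$ adds at most $1/N$. The expected squared distance from $F^k$ to $\mathcal F_k$ is therefore at most $8/N^2$.

Each level has at least $cN/\lambda$ data. Lemma 3, averaged over the sketch, gives
$$e_k^2:=\mathrm E\iint(\hat F^k-F^k)^2\,d\mu\,dQ\le C\lambda^2\frac{D+Hm_k}N\le C\alpha_k^2\lambda^2\frac{D+Hm}N. \tag{11}$$

*Step 3: undoing the stretch.* Let $k\ge1$ and $\psi_k=\hat F^k-F^k$. Because of the truncations in (6), Lemma 4 applies to $\psi_k(x,\cdot)$ for every $x$ and every outcome of the data. Thus
$$\|\psi_k(\cdot,1/\alpha_k)-\psi_k(\cdot,0)\|_*\le8d^{3/2}\,\frac{e_k+a}{\alpha_k}.$$
Define
$$\tilde f(x)=F^0(x,0)+\sum_{k=1}^T\{F^k(x,1/\alpha_k)-F^k(x,0)\},$$
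and let $\bar f$ be the estimate before its final truncation. The factor $\alpha_k$ cancels against (11). Since $T\le C\lambda$ and $\sum_{k\ge1}\alpha_k^{-1}\le3$, the triangle inequality yields
$$\|\bar f-\tilde f\|_*\le Cd^{3/2}\Big(\lambda^2\sqrt{(D+Hm)/N}+a\Big). \tag{12}$$

*Step 4: the bias.* If $x$ is good, then $\tilde f(x)=f(x_T)$ by (5). By (10) and (A1),
$$|f(x_T)-f(\Pi x)|\le\frac{\kappa\Delta}{3\alpha_T}\le N^{-1/2}.$$
For any $x$ in the unit ball, $|\tilde f(x)-f(\Pi x)|\le2T+2$. Hence
$$\|\tilde f-f\circ\Pi\|_*^2\le1/N+(2T+2)^2q_0\le C/N. \tag{13}$$

The matrix $\int xx^{\top}dQ$ has trace at most 1, so each discarded eigenvalue is at most $1/\ell$. By (A1) and the Cauchy–Schwarz inequality,
$$\int\{f(x)-f(\Pi x)\}^2dQ\le\kappa\sum_j\pi_j\int\{u_j\cdot(x-\Pi x)\}^2dQ\le\frac{\kappa^2B^2}\ell. \tag{14}$$
The final truncation does not increase the error. Combining (12), (13) and (14) proves (9). ∎

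### 4.4 PROOF OF THEOREM 1

Put $\rho=H\kappa^2B^2/N$ and $\ell=\lceil\kappa BR\sqrt{N/H}\rceil$. Then
$$\frac{\kappa^2B^2}\ell\le\frac{\sqrt\rho}R,\qquad\frac{H\ell}{R^2N}\le\frac{\sqrt\rho}R+\frac HN. \tag{15}$$
For $R=\infty$ we take $\ell=\infty$ and read $\ell/R^2$ as 0. Then $\Pi=I_L$, so only samples from $Q$ are needed.

Suppose $R\ge2$. Take $\Delta$, $d$ and $a$ from Lemma 1, and set
$$m=\big\lceil144C_1^2(\kappa^2B^2\lambda+\ell/R^2)\big\rceil.$$
Both conditions in (8) hold. Since $d\le C\lambda$, (9) and (15) give (4).

Suppose $1\le R<2$. We sample from $Q$ and use least squares over the functions $g(U'x)$. Here $g\in\mathcal G_0$, and each row of $U'$ lies in a $1/(\kappa N)$-net of the ball of radius $B$ in the range of $\Pi$. The logarithm of the number of these functions is at most $C\lambda(D+H\ell)$. By (14), one of them is within $\kappa B/\sqrt\ell+2/N$ of $f$ in $L^2(Q)$. Lemma 3 and (15) again give (4). This completes the proof. ∎

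The gain does not come from driving the network into an unusual regime. For $R=\infty$ and a good $x$, (10) shows that $|u_j\cdot(X-x)|\le1/(3\kappa)$ for every $j$. The training input may be long, but each first-layer unit receives nearly the same value as at the natural input $x$.

For $R=\infty$, the support condition can also be weakened to $\int\|x\|^2dQ\le1$, at the cost of one more factor $\lambda$. This covers Gaussian environments. Divide the space into the unit ball and the shells $2^{i-1}<\|x\|\le2^i$, $1\le i\le T$. Their masses $p_i$ satisfy $\sum_{i\ge0}p_i4^i\le5$, and the remaining mass is at most $N^{-2}$. Apply Theorem 1 to each rescaled conditional law, with $2^iB$ in place of $B$ and $\lfloor N/(T+1)\rfloor$ data. Adding the errors with weights $p_i$ gives the claim.

## 5 OPTIMALITY

### 5.1 LOWER BOUNDS FOR LOGISTIC NETWORKS

The next theorem shows that no sequential method improves on the dependence on $N$ and $R$ in Theorem 1, apart from logarithms. For three-layer networks with $R=\infty$ and $H$ at most polynomial in $B$, the factor $HB^2$ is optimal as well.

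**Theorem 2** *(1) For every architecture (2), (3), every $N\ge B^2$ and every $R\in[1,\infty]$,*
$$\mathcal E(N,R)\ge c_K\Big(\frac{B^2}N+\frac B{R\sqrt N}\Big),$$
*where $c_K>0$ depends only on $K$.*

*(2) Let $K=1$ and let $q$ be a positive integer. If $H\le B^q$ and $N\ge H^2B^2$, then*
$$\mathcal E(N,\infty)\ge c_q\frac{HB^2}N,$$
*where $c_q>0$ depends only on $q$.*

We use the methods of Fano and Assouad; Arias-Castro et al. (2013) apply the latter to adaptive linear measurements. Let $P_f$ be the law of all data, including the learner's randomization. For every sequential learner, the chain rule gives
$$\mathrm{KL}(P_f\|P_{f'})=\frac12\,\mathrm E_f\sum_{\nu=1}^N\{f(x^{(\nu)})-f'(x^{(\nu)})\}^2. \tag{16}$$

**Lemma 5** *Let $\theta$ be uniform on $\{0,1\}^n$. Suppose that $|f_\theta-f_*|\le M$ on $\mathbf R^L$ for all $\theta$ and some fixed function $f_*$. If $NM^2\le n/4$, then every learner misestimates at least $n/4$ bits of $\theta$ in expectation.*

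*Proof.* By (16), the mutual information between $\theta$ and the data is at most $NM^2/2\le n/8$. Since the bits are independent, this also bounds the sum of the informations about the single bits. If bit $i$ is estimated with error probability $p_i$, its information is at least $2(1/2-p_i)^2$, by the inequalities of Fano and Pinsker. Hence the average of $|1/2-p_i|$ is at most $1/4$. ∎

*Proof of Theorem 2.* (1) Let $\psi$ be the $K$-fold composition of $s$. The class contains $w\psi(u\cdot x)$ for $|w|\le1$ and $\|u\|\le B$. We have $0<\psi'\le1/4$, and $\psi'$ is bounded below on $[0,1]$ by a positive constant depending on $K$.

Let $n\ge B^2$, let $Q$ be uniform on the standard basis $e_1,\dots,e_n$ of $\mathbf R^n$, and put
$$\delta=B/\sqrt n,\qquad f_\theta(x)=w\psi(\delta\theta\cdot x).$$
Estimate $\theta_i$ by choosing the nearer of $w\psi(0)$ and $w\psi(\delta)$ to $\hat f(e_i)$. If a quarter of the bits are wrong in expectation, the expected error of $\hat f$ is at least $c_Kw^2\delta^2$.

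First take $n=\lceil B^2\rceil$ and $w=B/(2\sqrt N)$. Lemma 5 with $f_*=0$ gives the bound $c_KB^2/N$.

Next, for $R<\infty$, take $n=\lceil BR\sqrt N\rceil$ and $w=1$. Let $\theta^i$ be $\theta$ with bit $i$ reversed. By (16),
$$\frac1n\sum_i\mathrm{KL}(P_{f_\theta}\|P_{f_{\theta^i}})\le\frac{\delta^2NR^2}{32n}\le\frac1{32}.$$
By Pinsker's inequality, the average total variation distance between these pairs is at most $1/8$. So the average error probability of a bit is at least $7/16$. This gives the bound $c_KB/(R\sqrt N)$, and part (1) follows by averaging the two bounds.

(2) Put $n=\lceil B^2\rceil$, $r=qn$ and $\gamma=1/(3q)$. Since $\binom rq\ge n^q\ge H$, we can choose distinct sets $S_1,\dots,S_H\subset\{1,\dots,r\}$ of size $q$. Let $Q$ be the law of the unit vector
$$x=2^{-1/2}(\epsilon/\sqrt r,\ e_i)\in\mathbf R^{r+n},$$
where $\epsilon\in\{\pm1\}^r$ and $i\in\{1,\dots,n\}$ are independent and uniform.

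Write $\chi_j=\prod_{l\in S_j}\epsilon_l$, and define
$$b(t)=\mathrm E\Big[\chi_j\,s\Big(\gamma\sum_{l\in S_j}\epsilon_l+t\Big)\Big].$$
This function depends only on $q$. It is meromorphic, with a pole at $t=\pi\sqrt{-1}-q\gamma$, so it is not constant on any interval. Fix $\delta\in(0,1/3]$ with $b(\delta)\ne b(0)$.

For independent uniform $\theta_1,\dots,\theta_H\in\{0,1\}^n$, put
$$u_j=\sqrt2\,\big(\gamma\sqrt r\,\mathbf 1_{S_j},\ \delta\theta_j\big),\qquad f=w\sum_js(u_j\cdot x),\qquad w=\frac B{2\sqrt N}.$$
Then $\|u_j\|^2\le4n/9\le B^2$ and $Hw\le1$, so $f$ belongs to the class.

For fixed $i$, the functions $\chi_j$ of $\epsilon$ are orthonormal. Only unit $j$ contributes to the coefficient of $\chi_j$ in $f$, and this coefficient is $wb(\delta\theta_{ji})$. Estimate $\theta_{ji}$ from the corresponding coefficient of $\hat f$ by choosing the nearer value. Bessel's inequality gives
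$$\int(\hat f-f)^2dQ\ge\frac{w^2\{b(\delta)-b(0)\}^2}{4n}\,\#\{(j,i):\hat\theta_{ji}\ne\theta_{ji}\}.$$
For each $j$, condition on the other units and apply Lemma 5, with their sum as $f_*$ and with $M=w$. The expected number of wrong bits is at least $Hn/4$ in total. The expected error is therefore at least $c_qHw^2$. ∎

For each fixed architecture and fixed weight bounds, Theorems 1 and 2 give, for $N\ge\max(2,B^2)$ and uniformly in $R$,
$$c\Big(\frac1N+\frac1{R\sqrt N}\Big)\le\mathcal E(N,R)\le C(\log N)^8\Big(\frac1N+\frac1{R\sqrt N}\Big).$$
Here the constants depend on the architecture and the bounds. Up to logarithms, a radius of order $\sqrt N$ is necessary and sufficient for the rate $1/N$.

### 5.2 OTHER ACTIVATION FUNCTIONS

The passive rate $N^{-1/2}$ does not distinguish smooth activations from Lipschitz ones. The active rate does.

**Theorem 3** *Let $\beta\ge1$ be an integer, and let $\varphi\in C^{\beta-1}(\mathbf R)$ have a Lipschitz $(\beta-1)$th derivative. Suppose that $\varphi^{(\beta)}$ is continuous on a punctured neighborhood of 0 and has different one-sided limits at 0. Fix $H\ge\beta+1$ and $B\ge1$. Consider the networks*
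$$f(x)=\eta+\sum_{j=1}^Hw_j\varphi(u_j\cdot x+\zeta_j),\qquad\|u_j\|\le B,\quad|\zeta_j|\le B,\quad|\eta|+\sum_j|w_j|\le1.$$
*For all $N\ge2$, with constants depending on $\varphi$, $H$ and $B$,*
$$c\,N^{-\beta/(\beta+1)}\le\mathcal E(N,\infty)\le C(\log N)^5N^{-\beta/(\beta+1)}.$$

*Proof.* In this proof, constants may depend on $\varphi$, $H$ and $B$.

For the upper bound, divide the outputs by a constant at least 1, so that $|g|\le1$ on $\mathcal Z$. The noise variance stays at most 1. Property (A1) holds with a constant $\kappa\ge1$, and (A2) follows by rounding the $2H+1$ bounded parameters. By Taylor's theorem, (A3) holds for every $\Delta\le1/\kappa$, with $d=\beta$ and $a=C\Delta^\beta$. Apply Proposition 1 with $\ell=R=\infty$ and the least admissible $m$. The error is at most
$$C\Big(\frac{\lambda^5}{N\Delta^2}+\Delta^{2\beta}\Big).$$
Take $\Delta=\kappa^{-1}N^{-1/(2\beta+2)}$.

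For the lower bound, let $\delta=c_0N^{-1/(2\beta+2)}$ with a small constant $c_0\le1/\beta$. Form the finite difference
$$\psi(t)=2^{-\beta}\sum_{i=0}^\beta(-1)^{\beta-i}\binom\beta i\varphi(t+i\delta)=(\delta/2)^\beta\,\mathrm E\,\varphi^{(\beta)}(t+\delta W),$$
where $W$ is a sum of $\beta$ independent uniform variables on $[0,1]$. The first expression shows that $\psi(u\cdot x)$ belongs to the class when $\|u\|\le1$. The second shows that $|\psi|\le C\delta^\beta$ on all of $\mathbf R$. Because of the jump at 0, it also gives $|\psi(0)-\psi(-\beta\delta)|\ge c\delta^\beta$ when $c_0$ is small.

Let $n=\lfloor(\beta\delta)^{-2}\rfloor$, let $Q$ be uniform on $e_1,\dots,e_n$, and put $f_\theta(x)=\psi(-\beta\delta\,\theta\cdot x)$. For small $c_0$ we have $N(C\delta^\beta)^2\le n/4$, so Lemma 5 applies with $f_*=0$. Estimating the bits as in Theorem 2 shows that the expected error is at least $c\delta^{2\beta}$. This has order $N^{-\beta/(\beta+1)}$. ∎

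ReLU has $\beta=1$, so with two or more hidden units no choice of inputs improves the passive exponent. The softsign $t/(1+|t|)$ has $\beta=2$. So does the ELU, which equals $e^t-1$ for $t<0$ and $t$ otherwise. Both have exponent $2/3$.

## 6 CONCLUSION

For logistic MLP with fixed hidden layers and bounded weights, choosing the training inputs improves the dimension-free rate from $N^{-1/2}$ to $N^{-1}$, up to logarithms. The bound is uniform over networks with redundant units, since the method inverts no information matrix. The improvement needs inputs outside the unit ball and a smooth activation, and our lower bounds quantify both needs.

We have not determined the logarithmic factors, or the optimal dependence on $D$ and $\kappa$ for deep networks. The algorithm assumes exact least squares fits, and we make no claim about their computational cost.
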